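# On the Order of Overfitting: Test Loss versus Test Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

During training, the test loss often starts to rise while the test accuracy is still improving. The closest theory for this effect replaces training time by a ridge penalty. We determine the order of the two events along gradient flow itself, for linear models. For least squares with an isotropic prior and any nondegenerate design, the model first becomes overconfident, then reaches its best loss, and strictly later reaches its best correlation with the target. We characterize the spectral priors for which this order always holds, and we prove it for the classification error of Gaussian models at every ratio of sample size to dimension. For cross-entropy in high dimension, we compute both stopping times explicitly and find the threshold at which their order reverses.

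## 1 Introduction

A classifier is judged both by its decisions and by the confidence it attaches to them. Accuracy measures the first, while a loss such as cross-entropy responds to both. Either can be monitored on held-out data to decide when training should end, and they often select different checkpoints.

Guo et al. (2017) observed that the test loss of a deep network overfits earlier than its test error. Ranjan et al. (2024) found that the best checkpoint moves once the outputs are rescaled. Berta et al. (2025) traced this to calibration and refinement errors being minimized at different epochs. We ask which of loss and accuracy must peak first along a training trajectory, and what decides the order. To our knowledge, this has been open even for linear models.

**A puzzle about two stopping criteria.** Early stopping is commonly analyzed through its resemblance to ridge regression. For least squares with an isotropic prior, a single ridge penalty gives the best loss, the best correlation with the target and the correct output scale. The resemblance therefore predicts no gap. We prove that gradient flow has a gap on every nondegenerate design, and always in the same direction.

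**Decreasing vs. increasing mode times.** Our starting point is an idea of Shen, Gao and Ma (2022). Each eigendirection of the data has its own best stopping time, and they locate the optimum of the loss between the smallest and largest of these times. We use the *order* of the same times. Suppose directions with larger eigenvalues reach their best times sooner. At the optimum of the loss, those directions are overfitted and the others are underfitted. Further training reduces this imbalance but inflates the overall scale. The loss is charged for the scale, whereas accuracy is not.

This argument handles least squares (Theorems 1 and 2). Cross-entropy has no exact decomposition into modes. There we work on the time scale $n/d$ that Shen et al. identified for their over-informative model, and we obtain exact constants for both criteria (Theorem 3).

**Generalization of the recalibrated models.** We also show that, for least squares with an isotropic prior, stopping on the rescaled loss is strictly better than stopping on the raw loss and rescaling afterwards.

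### 1.1 Related work

Berta et al. (2025) is the closest work. They show that calibration and refinement errors have different minimizers in high-dimensional regularized logistic regression, and they find several regimes. Clarté et al. (2022) compare the penalties selected by loss and by error in a probit model. Both analyses vary a penalty rather than the training time. Other results concern the end of training. Bai et al. (2021) prove overconfidence of the converged logistic estimator, and Soudry et al. (2018) explain why validation loss can diverge on separable data while the classifier improves.

Wu et al. (2025) and Buna et al. (2026) bound the risk of early-stopped logistic regression. Boncoraglio and Zdeborová (2026) determine when early stopping lowers the test error of a kernel gradient flow, using a covariance inequality under the Marchenko–Pastur law. Celentano et al. (2021) describe high-dimensional gradient flows by implicit equations. Our question is the relative position of two optima on one trajectory.

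The least squares risk formula is that of Ali et al. (2019), and the stopping time of a single mode also appears in Advani et al. (2020). Single-crossing arguments are classical (Karlin, 1968). Chatterji and Long (2021) use near orthogonality of the samples to control logistic training, as we do.

### 1.2 Notation

We write $\langle u,v\rangle_\Sigma=u^\top\Sigma v$ and $\|u\|_\Sigma^2=\langle u,u\rangle_\Sigma$. Unmarked norms are Euclidean or operator norms. The all-ones vector is $\mathbf 1$, scalar functions act on vectors entrywise, and $\inf\emptyset=\infty$.

## 2 Main results

### 2.1 Least squares with an arbitrary design

Fix $X\in\mathbb R^{n\times d}$ and let $y=X\theta+\epsilon$. Assume $\mathbb E\theta\theta^\top=\Gamma$, $\mathbb E\epsilon\epsilon^\top=\sigma^2I$ with $\sigma>0$, and $\mathbb E\theta\epsilon^\top=0$. Test inputs have second moment matrix $\Sigma$. We train by
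$$\beta'(t)=X^\top(y-X\beta(t))/n,\qquad \beta(0)=0.$$

Assume that at least one of $\Gamma$ and $\Sigma$ commutes with $S=X^\top X/n$. This covers an isotropic prior with any test distribution, and any fixed $\theta$ with isotropic test inputs.

Let $\lambda_1<\dots<\lambda_k$ be the distinct positive eigenvalues of $S$ whose projectors satisfy $\Sigma\Pi_j\ne0$. The signal power, noise power and *mode time* of the $j$th eigenspace are
$$b_j=\operatorname{tr}(\Sigma\Pi_j\Gamma\Pi_j),\qquad v_j=\frac{\sigma^2\operatorname{tr}(\Sigma\Pi_j)}{n\lambda_j},\qquad t_j=\frac{\log(1+b_j/v_j)}{\lambda_j}.$$
We require nondegeneracy, meaning $k\ge2$ and all $b_j>0$. Call this setting $\mathcal S_{\rm reg}$.

Define
$$M=\mathbb E\langle\beta(t),\theta\rangle_\Sigma,\qquad Q=\mathbb E\|\beta(t)\|_\Sigma^2,\qquad c=M/Q,\qquad \rho=M/\sqrt Q.$$
The excess test loss is $R(t)=\mathbb E\|\beta(t)-\theta\|_\Sigma^2=R(0)-2M+Q$. The best constant by which to multiply the output is $c$, so we call the model *overconfident* when $c<1$. Up to a constant factor, $\rho$ is the correlation between prediction and target. It stands for accuracy here, and in Section 2.2 it determines the accuracy exactly. The three stopping times are
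$$t_{\rm cal}=\inf\{t>0:c(t)\le1\},\quad t_{\rm loss}=\inf\{t>0:R'(t)\ge0\},\quad t_{\rm acc}=\inf\{t>0:\rho'(t)\le0\}.$$

**Theorem 1 (Order of the stopping times for least squares).** *In setting $\mathcal S_{\rm reg}$:*

*(a) If $t_1>\dots>t_k$, then $t_{\rm cal}<t_{\rm loss}<t_{\rm acc}$. Moreover, every global minimizer of $R$ is strictly smaller than every global maximizer of $\rho$ on $(0,\infty]$.*

*(b) If $t_1<\dots<t_k$, then $t_{\rm acc}<t_{\rm loss}<t_{\rm cal}$.*

*(c) Let $\Gamma=\phi(S)$ for a positive function $\phi$, so that the mode times do not depend on $\Sigma$. Then $t_{\rm loss}<t_{\rm acc}$ holds for every $\Sigma$ with $k\ge 2$ if and only if the mode times strictly decrease along the positive spectrum of $S$.*

For an isotropic prior $\Gamma=\phi_0I$, the mode times are $\log(1+s\lambda_j)/\lambda_j$ with $s=n\phi_0/\sigma^2$, and these strictly decrease. Hence **under an isotropic prior, the loss overfits strictly first, for every nondegenerate design, test distribution and noise level.** The global statement means that a second descent of either curve cannot change the order.

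**Remark 1.** Conditionally on $X$, both parametrizations of Shen et al. have an isotropic $\Gamma$. In the under-informative one, the missing features contribute to $\epsilon$. Part (a) therefore applies to both, almost surely, when $\min(n,d)\ge2$.

### 2.2 Classification with the square loss

Let $x\sim\mathcal N(0,\Sigma)$, where $\operatorname{tr}\Sigma=d$ and $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ for a constant $\kappa$. Let $\|\theta\|_\Sigma=1$. The label $y\in\{\pm1\}$ depends on $x$ only through $g=\theta^\top x$, with $\mathbb E[y\mid g]=\eta(g)$. The function $\eta$ is fixed and satisfies
$$g\,\eta(g)\ge0,\qquad \mu:=\mathbb E[yg]>0.$$
This includes logistic labels, probit labels and random label flips. Note that $\mu^2\le2/\pi$.

Given $n$ independent samples and a loss $\ell$, we run gradient flow from zero on $\frac1n\sum_i\ell(y_ix_i^\top\beta)$. Call this setting $\mathcal S_{\rm cls}$.

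We now follow the curves of a single run, without averaging over the training set. Thus $M=\langle\beta,\theta\rangle_\Sigma$, $Q=\|\beta\|_\Sigma^2$ and $\rho=M/\sqrt Q$. With $\Phi$ the standard normal distribution function, the test error is
$$\frac12-\frac12\,\mathbb E\Big[\eta(g)\Big(2\Phi\big(\rho g/\sqrt{1-\rho^2}\big)-1\Big)\Big].$$
Its derivative in $\rho$ is negative, so $t_{\rm acc}$ is the first time the test error stops decreasing. With $L(\beta)=\mathbb E\,\ell(yx^\top\beta)$, we set
$$t_{\rm loss}=\inf\Big\{t>0:\frac d{dt}L(\beta(t))\ge0\Big\},\qquad t_{\rm cal}=\inf\{t>0:\langle\nabla L(\beta(t)),\beta(t)\rangle\ge0\}.$$

**Theorem 2 (Square loss at every aspect ratio).** *In setting $\mathcal S_{\rm cls}$, let $\ell(u)=(1-u)^2/2$ and let $\theta$ have a uniformly random direction. Suppose that $n,d\to\infty$ with $n/d\to\gamma\in(0,\infty)$, and that the spectral distribution of $\Sigma$ converges. Then there is $\delta>0$ such that, with probability tending to one,*
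$$t_{\rm cal}+\delta\le t_{\rm loss}\le t_{\rm acc}-\delta,\qquad t_{\rm loss}<\infty.$$

So **the classification error keeps falling after the test loss has stopped falling, for every such label rule and every ratio $n/d$.**

### 2.3 Classification with cross-entropy

Let $\ell(u)=\log(1+e^{-u})$, and allow any deterministic $\theta$. Put $m_j=\operatorname{tr}(\Sigma^j)/d$ and $\nu_j=\theta^\top\Sigma^j\theta$, and define
$$\xi=\frac{\mu^2\nu_2}{m_2},\qquad \Delta=\frac1{m_2}\Big(\frac{\nu_3}{\nu_2}-\frac{m_3}{m_2}\Big).$$
Here $\xi$ is a signal strength, and $\Delta$ measures how much $\theta$ favors the large eigenvalues of $\Sigma$. We also need the functions
$$T(a)=a+e^a-1,\qquad r(a)=1-\frac{T(a)}{a(1+e^a)}.$$
By Lemma 2, $r$ is an increasing bijection from $[0,\infty)$ to $[0,1)$, and $r(a)<a/2$ for $a>0$. Extend $r^{-1}$ by $0$ on $(-\infty,0]$ and by $\infty$ on $[1,\infty)$.

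**Theorem 3 (Exact stopping times for cross-entropy).** *In setting $\mathcal S_{\rm cls}$, suppose that $n/d\to0$ and $n^2/d\to\infty$. Suppose also that $m_2,m_3,\nu_2,\nu_3$ converge, and let $\xi,\Delta$ take their limiting values. Then, in probability,*
$$\frac dn\,t_{\rm loss}\to T(2\xi),\qquad \frac dn\,t_{\rm acc}\to T\big(r^{-1}(\xi-\Delta)\big).$$
*Let $\Delta_*=\xi-r(2\xi)$, which is positive. With probability tending to one, $t_{\rm cal}<t_{\rm loss}<t_{\rm acc}$ if $\Delta<\Delta_*$, and $t_{\rm acc}<t_{\rm loss}$ if $\Delta>\Delta_*$.*

If $\Sigma=I$, or if $\theta$ has a uniformly random direction, then $\nu_j-m_j\to0$. This gives $\xi=\mu^2$ and $\Delta=0$. In this regime, therefore, **cross-entropy overfits before the error unless the target is sufficiently aligned with the leading eigenvectors.** The reversal does occur: take two distinct eigenvalues of equal multiplicity, $\theta$ in the top eigenspace, and $\mu$ small.

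**Remark 2.** The theorem holds along every admissible sequence, so a diagonal argument extends it to small fixed ratios. For $\Sigma=I$ and each $\varepsilon>0$, there is $\gamma_0>0$ such that both formulas are accurate to within $\varepsilon$, with limiting probability at least $1-\varepsilon$, whenever $n/d\to\gamma\in(0,\gamma_0]$.

The conclusion cannot be extended to all sample sizes and label rules, even for isotropic inputs.

**Proposition 1.** *In setting $\mathcal S_{\rm cls}$ with cross-entropy, let $\Sigma=I$ and $\eta(g)=\operatorname{sign}(g)\mathbb 1\{|g|>1\}$. Then*
$$\lim_{d\to\infty}\liminf_{n\to\infty}\Pr(t_{\rm acc}<t_{\rm loss})=1.$$

These labels are pure noise near the decision boundary. Intuitively, longer training gives more weight to exactly those samples.

## 3 Generalization of the recalibrated models

Berta et al. (2025) recommend choosing the checkpoint by its loss after rescaling. In $\mathcal S_{\rm reg}$ that loss is
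$$R_{\rm cal}(t)=\min_z\mathbb E\|z\beta(t)-\theta\|_\Sigma^2=R(0)-\rho(t)^2.$$

**Proposition 2.** *Under the hypothesis of Theorem 1(a), every global minimizer $u$ of $R$ satisfies*
$$\inf_tR_{\rm cal}(t)<R_{\rm cal}(u)<R(u).$$
*For an isotropic prior and $k=2$, the left side equals the risk of optimally tuned ridge regression. Among these instances, $t_{\rm acc}/t_{\rm loss}$ is unbounded.*

A large gap in time need not give a large gain in risk. For an isotropic prior and $\Sigma=I$, Sheng and Ali (2022) show that $R(u)$ is at most $1.0786$ times the optimal ridge risk.

## 4 Example

Take $\Sigma=I$ and $y=\operatorname{sign}(g)$, and flip each label with probability $p$. Then $\mu^2=2(1-2p)^2/\pi$. The table evaluates the limits in Theorem 3; it does not report simulations.

| Flip probability | $(d/n)\,t_{\rm loss}$ | $(d/n)\,t_{\rm acc}$ | Ratio |
|---|---|---|---|
| 0 | 3.85 | 19.7 | 5.1 |
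| 0.1 | 2.07 | 5.31 | 2.6 |
| 0.2 | 1.04 | 2.20 | 2.1 |
| 0.3 | 0.43 | 0.86 | 2.0 |

Since $T(a)\sim2a$ and $r(a)\sim a/4$ near zero, the ratio tends to $2$ as $\mu\to0$.

## 5 Conclusion and future work

For least squares, monotonicity of the mode times decides whether loss or accuracy peaks first, and an isotropic prior always puts the loss first. For cross-entropy with $\sqrt d\ll n\ll d$, an explicit alignment threshold decides the order.

The cross-entropy result is narrower than the least squares results. Its test error is $1/2-\Theta(\sqrt{n/d})$, and we have not determined the order at intermediate ratios $n/d$. Proposition 1 shows that no statement can put the loss first for all sample sizes and label rules. Finite step sizes and networks that learn their features also remain to be treated.

## A Deferred proofs

### A.1 Proof of Theorem 1

We first express the curves through the mode times. Let $f(\lambda)=1-e^{-t\lambda}$. Up to a vector in the kernel of $\Sigma$,
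$$\beta(t)=\sum_jf(\lambda_j)\,\Pi_j\Big(\theta+\frac{X^\top\epsilon}{n\lambda_j}\Big).$$
The commutation assumption removes cross terms between eigenspaces. Hence $M=\sum_jb_jf(\lambda_j)$ and $Q=\sum_j(b_j+v_j)f(\lambda_j)^2$.

Set $b=\sum_jb_j\delta_{\lambda_j}$, $t^*(\lambda_j)=t_j$ and $p(\lambda)=1-e^{-\lambda t^*(\lambda)}$. Then $p(\lambda_j)=b_j/(b_j+v_j)$, so
$$M=\int f\,db,\qquad Q=\int\frac{f^2}p\,db,\qquad R=R(0)-2M+Q.\tag{1}$$
The next lemma allows a general measure, as Theorem 2 will require.

**Lemma 1.** *Let $b$ be a finite measure on a bounded set $D\subset(0,\infty)$, not concentrated at one point. Let $t^*$ take values between two positive constants on $D$. Define $M,Q,R$ by (1), with $c=M/Q$ and $\rho=M/\sqrt Q$. Then $R'(0)<0$, and $R'(t)>0$ for $t>\sup t^*$. Moreover, at every $t>0$:*

*(a) If $t^*$ is strictly decreasing, then $c\ge1$ implies $R'<0$, and $R'\le0$ implies $\rho'>0$.*

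*(b) If $t^*$ is strictly increasing, then $c\le1$ implies $R'>0$, and $R'\ge0$ implies $\rho'<0$.*

*Proof.* Let $h=f/p$, and note that $h-1$ has the sign of $t-t^*$. Since $R'=2\int(h-1)\,\partial_tf\,db$, the first claims follow. This step is the argument of Shen et al.

Let $q(\lambda)=\partial_tf/f=\lambda/(e^{t\lambda}-1)$, with $q(0)=1/t$. This function is strictly decreasing. Direct computation gives
$$\int(1-ch)f\,db=0,\qquad \sqrt Q\,\rho'=\int(1-ch)fq\,db,\tag{2}$$
$$R'+2\sqrt Q\,\rho'=(1-c)Q',\qquad Q'>0.\tag{3}$$

Write $h(\lambda)=H(\lambda,t^*(\lambda))$, where $H(\lambda,u)=(1-e^{-t\lambda})/(1-e^{-u\lambda})$. The function $H$ strictly decreases in $u$. Its derivative in $\lambda$ has the sign of $u-t$, because $x/(e^x-1)$ is decreasing.

For (a), suppose $c\ge1$. Let $\lambda<\tilde\lambda$ with $ch(\tilde\lambda)\le1$. Then $h(\tilde\lambda)\le1$, so $t^*(\tilde\lambda)\ge t$ and
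$$h(\lambda)<H(\lambda,t^*(\tilde\lambda))\le h(\tilde\lambda).\tag{4}$$
Thus there is $\lambda_0$ such that $1-ch$ is positive below $\lambda_0$ and negative above it. By (2),
$$\sqrt Q\,\rho'=\int(1-ch)\,f\,\big(q-q(\lambda_0)\big)\,db>0.$$
Equation (3) now gives $R'<0$. If instead $c<1$ and $R'\le0$, then (3) gives $\rho'>0$ directly. This proves (a).

For (b), suppose $c\le1$. Let $\lambda<\tilde\lambda$ with $ch(\tilde\lambda)\ge1$. Then $t^*(\tilde\lambda)\le t$, and both inequalities in (4) reverse. So $1-ch$ passes from negative to positive, which gives $\rho'<0$ and then $R'>0$. If $c>1$ and $R'\ge0$, then (3) gives $\rho'<0$. ∎

*Proof of Theorem 1.* By Lemma 1, $0<t_{\rm loss}<\infty$ and $R'(t_{\rm loss})=0$.

(a) The lemma gives $c(t_{\rm loss})<1$, and $\rho'>0$ on $(0,t_{\rm loss}]$. Continuity gives both strict inequalities.

For the global claim, any minimizer $u$ of $R$ is finite and has $R'(u)=0$. Suppose $\tilde u\le u$ maximizes $\rho$. Then $\rho'(\tilde u)=0$, so the lemma gives $R'(\tilde u)>0$ and $\tilde c:=c(\tilde u)<1$. In particular $\tilde u<u$. For every $t$,
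$$\rho(t)^2\ge2\tilde cM(t)-\tilde c^2Q(t)=\tilde c\,\big(R(0)-R(t)\big)+\tilde c(1-\tilde c)\,Q(t),$$
with equality at $\tilde u$. The right side is strictly larger at $u$ than at $\tilde u$, a contradiction.

(b) The lemma gives $c>1$ on $(0,t_{\rm loss}]$, and $\rho'(t_{\rm loss})<0$. Both inequalities follow.

(c) Sufficiency is (a). Conversely, suppose $\lambda_i<\lambda_j$ and $t_i\le t_j$, and take $\Sigma=\Pi_i+\Pi_j$. If $t_i<t_j$, apply (b). If $t_i=t_j$, their common value is $t_{\rm loss}$. At that time $h=c=1$, so $\rho'=0$ and $t_{\rm acc}\le t_{\rm loss}$. ∎

### A.2 Proof of Theorem 2

We first replace the labels by a linear response. Let $X$ have rows $x_i^\top$, and write $g=X\theta$. Given $\theta$, we have $X=g(\Sigma\theta)^\top+Z$, where $Z$ has independent, identically distributed centered Gaussian rows and is independent of $(g,y)$.

Take an independent $\epsilon\sim\mathcal N(0,I_n)$. Choose scalars $\mu_n$ and $\sigma_n\ge0$ so that $\mu_ng+\sigma_n\epsilon$ has the same norm as $y$ and the same inner product with $g$. The law of large numbers gives $\mu_n\to\mu$ and $\sigma_n^2\to1-\mu^2$.

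There is an orthogonal matrix $O$, depending only on $(g,y,\epsilon)$, with $Og=g$ and $Oy=\mu_ng+\sigma_n\epsilon$. Replacing $(X,y)$ by $(OX,Oy)$ leaves the flow unchanged. By rotation invariance of $Z$, the matrix $OX$ has the law of $X$ and is independent of $(\theta,\epsilon)$. We may therefore assume $y=\mu_nX\theta+\sigma_n\epsilon$, with $X,\theta,\epsilon$ independent.

Next we approximate the curves. Write $\theta=G/\|G\|_\Sigma$ with $G\sim\mathcal N(0,I_d)$, so that $\|G\|_\Sigma^2/d\to1$. We have
$$\frac{\beta(t)}t=\int_0^1e^{-utS}du\,\Big(\mu_nS\theta+\frac{\sigma_nX^\top\epsilon}n\Big).$$
With probability tending to one, $\|S\|\le\Lambda$ for a constant $\Lambda$. Up to convergent scalar factors, $M/t$ and $Q/t^2$ are then sums of quadratic forms in $(G,\epsilon)$. Their matrices, and the first two time derivatives of those matrices, have norm $O(1/d)$. Each form therefore has variance $O(1/d)$ given $X$. The derivative bounds make the concentration uniform in $C^1$ on bounded time intervals.

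Taking traces, $\mu M/t$ and $Q/t^2$ are within $o(1)$ in $C^1$ of the corresponding expressions from (1), with
$$b=b_n:=\frac{\mu^2}d\sum_{i=1}^d(u_i^\top\Sigma u_i)\,\delta_{\lambda_i},\qquad t^*(\lambda)=\frac{\log(1+s\lambda)}\lambda,\qquad s=\frac{\gamma\mu^2}{1-\mu^2}.$$
Here $(\lambda_i,u_i)$ are all the eigenpairs of $S$, and the integrands extend continuously by zero at $\lambda=0$. Since $2L=1-2\mu M+Q$, we apply Lemma 1 with $R=2L$ and $c=\mu M/Q$.

Finally we make the inequalities uniform. The spectral distribution of $S$ converges to a deterministic law $F$ (Silverstein, 1995), which has a density on $(0,\infty)$ (Silverstein and Choi, 1995). Its mean is $1$, so it charges $(0,\infty)$. The bounds on $\Sigma$ imply that $b_n$ approaches, in probability, the weakly compact set
$$\mathcal B=\{b:\ \mu^2F/\kappa\le b\le\mu^2\kappa F\}.$$
The restriction of each $b\in\mathcal B$ to $(0,\Lambda]$ satisfies Lemma 1(a). At time zero, with $I_j=\int\lambda^j\,db$, expansion of (1) and the Cauchy–Schwarz inequality give
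$$(\log\rho)'(0)=\frac{I_1I_3-I_2^2}{2I_1(I_1/s+I_2)}>0.$$

Thus $\max(R',\rho')$ and $\max(-R',1/c-1)$ are positive and continuous on $[0,s+2]\times\mathcal B$. Also $R'(s+1)>0$, because $t^*<s$. By compactness, all three quantities have a positive lower bound.

With probability tending to one, the curves of the run therefore satisfy these bounds with some constant $\varepsilon_0>0$. Consequently $t_{\rm loss}<s+1$, $\rho'\ge\varepsilon_0$ on $(0,t_{\rm loss}]$, and $1/c(t_{\rm loss})\ge1+\varepsilon_0$. Both $\rho'$ and $1/c$ have bounded Lipschitz constants, by the derivative bounds above and because $M/t$ and $Q/t^2$ are bounded below. This gives $\delta$. ∎

### A.3 Proof of Theorem 3

Put $\gamma=n/d$ and $\tau=t/\gamma$, and let dots denote derivatives in $\tau$. All $O$ and $o$ terms are in probability, uniformly on a fixed interval $(0,\tau_0]$. For vectors they refer to the Euclidean norm.

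Let $\tilde X$ have rows $y_ix_i^\top$, and set
$$A=\frac{\tilde X\tilde X^\top}d-I,\quad B=\frac{\tilde X\Sigma\tilde X^\top}d-m_2I,\quad w=\tilde X\Sigma\theta,\quad \tilde w=w-\mu\nu_2\mathbf 1.$$
With $\psi(u)=1/(1+e^u)$, the flow is $\beta=\tilde X^\top\alpha/d$, where $\alpha(0)=0$ and
$$\dot\alpha=\psi(\alpha+A\alpha),\qquad M=w^\top\alpha/d,\qquad Q=\alpha^\top(m_2I+B)\alpha/d.$$
Throughout, we use the estimates and the vector $\mathbf e$ from Lemma 3.

**First-order expansion.** Let $a(\tau)$ solve $\dot a=\psi(a)$ with $a(0)=0$, so that $\tau=T(a)$. Set $\chi=\tau\dot a-a=-a\,r(a)$. Then
$$\dot\chi=\psi'(a)(a+\chi),\qquad a\asymp\tau,\qquad \chi=O(\tau^2).$$
Let $\delta=\alpha-a\mathbf 1$ and $u=\delta+aA\mathbf 1+A\delta$. With $N(x)=\psi(a+x)-\psi(a)-\psi'(a)x$,
$$\dot\delta=\psi(a\mathbf 1+u)-\psi(a)\mathbf 1=\psi'(a)u+N(u).\tag{5}$$

Put $\omega=\delta-\chi\mathbf e$ and $\bar u=(a+\chi)\mathbf e$. Then
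$$u-\bar u=(I+A)\omega+a(A\mathbf 1-\mathbf e)+\chi A\mathbf e,\qquad \dot\omega=\psi(a\mathbf 1+u)-\psi(a\mathbf 1+\bar u)+N(\bar u).$$
Since $\psi$ is $\frac14$-Lipschitz and $|N(x)|\le Cx^2$, Lemma 3 gives $\|\dot\omega\|\le\|\omega\|+O(\tau\gamma\sqrt n)$. By Gronwall's inequality,
$$\omega=O(\tau^2\gamma\sqrt n),\qquad \dot\omega=O(\tau\gamma\sqrt n),\qquad u-\bar u=O(\tau\gamma\sqrt n).\tag{6}$$

**The component along $\tilde w$.** This component requires one more order of precision. We have $|N'(x)|\le C\min(1,|x|)\le C|x|^{1/2}$. Hölder's inequality gives
$$|\tilde w^\top(N(u)-N(\bar u))|\le C\|\tilde w\|_4\,(\|u\|+\|\bar u\|)^{1/2}\,\|u-\bar u\|=O(\tau n\gamma^{5/4}).$$
Taylor's formula gives
$$\tilde w^\top N(\bar u)=\tfrac12\psi''(a)(a+\chi)^2\sum_i\tilde w_i\mathbf e_i^2+O(\tau^3\|\tilde w\|_4\|\mathbf e\|_4^3)=o(\tau n\gamma).$$
Also $\tilde w^\top A\delta=\chi\tilde w^\top A\mathbf e+\tilde w^\top A\omega=o(\tau n\gamma)$.

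Let $\zeta=\tilde w^\top\delta$ and $K=\tilde w^\top A\mathbf 1$. Equation (5) becomes $\dot\zeta=\psi'(a)(\zeta+aK)+o(\tau n\gamma)$. Comparison with the equation for $\chi$ yields
$$\zeta=\chi K+o(\tau^2n\gamma),\qquad \dot\zeta=\dot\chi K+o(\tau n\gamma).\tag{7}$$

**The accuracy.** Write $\alpha=a(\mathbf 1+v)$ and $r=r(a(\tau))$. Dividing by $a$ in (6) and (7),
$$v=-r\mathbf e+O(\gamma\sqrt n),\qquad \dot v=-\dot r\mathbf e+O(\gamma\sqrt n),\qquad \tilde w^\top\dot v=-\dot rK+o(n\gamma).$$
The factor $a$ cancels from $\rho$, so
$$\frac d{d\tau}\log\rho=\frac{\mu\nu_2\mathbf 1^\top\dot v+\tilde w^\top\dot v}{w^\top(\mathbf 1+v)}-\frac{m_2\mathbf 1^\top\dot v+\dot v^\top B\mathbf 1+m_2\dot v^\top v+\dot v^\top Bv}{(\mathbf 1+v)^\top(m_2I+B)(\mathbf 1+v)}.$$
The denominators are $n\mu\nu_2(1+o(1))$ and $nm_2(1+o(1))$. Since $\mathbf 1^\top\dot v=O(n\gamma)$, the two terms containing it cancel up to $o(\gamma)$. The remaining terms satisfy
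$$\dot v^\top B\mathbf 1=-n\gamma\dot rm_3+o(n\gamma),\qquad \dot v^\top v=n\gamma r\dot rm_2+o(n\gamma),\qquad \dot v^\top Bv=o(n\gamma).$$
Inserting the value of $K$ from Lemma 3,
$$\frac1\gamma\frac d{d\tau}\log\rho=\dot r\Big(\mu^2\nu_2-\frac{\nu_3}{\nu_2}+\frac{m_3}{m_2}-m_2r\Big)+o(1)=m_2\dot r\,(\xi-\Delta-r)+o(1).\tag{8}$$

**The loss.** We have $\ell(u)=\log(2\cosh(u/2))-u/2$. For a standard normal $G$, it follows that
$$L=\mathbb E\log\big(2\cosh(\sqrt Q\,G/2)\big)-\mu M/2.\tag{9}$$
The derivative of the first term in $Q$ is $\frac18\mathbb E\operatorname{sech}^2(\sqrt QG/2)$. It tends to $\frac18$ because $Q=O(\gamma)$. By (6), $\dot M=\gamma(\mu\nu_2\dot a+o(1))$ and $\dot Q=\gamma(2m_2a\dot a+o(1))$. Hence
$$\frac1\gamma\dot L=\frac{m_2\dot a}4\,(a-2\xi)+o(1).\tag{10}$$

Both $\dot a$ and $\dot r$ have positive lower bounds on $[0,\tau_0]$, the latter by Lemma 2. As $\tau_0$ is arbitrary, the signs in (8) and (10) give the two limits and the threshold $\Delta_*$.

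It remains to place $t_{\rm cal}$. Substituting $M=\rho\sqrt Q$ in (9),
$$\dot L=\langle\nabla L(\beta),\beta\rangle\,\frac{\dot Q}{2Q}-\frac\mu2\sqrt Q\,\dot\rho.$$
If $\Delta<\Delta_*$, then with probability tending to one we have $\dot L=0$, $\dot\rho>0$ and $\dot Q>0$ at $t_{\rm loss}$. The inner product is then positive, so $t_{\rm cal}<t_{\rm loss}$. ∎

### A.4 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The population flow is $m(t)\theta$. By Gaussian integration by parts,
$$m'=\tfrac12\big(\mu-\mathbb E[g\tanh(mg/2)]\big)=\tfrac\mu2-hm,\qquad h(t):=\tfrac14\mathbb E\operatorname{sech}^2(m(t)g/2).$$
Since $\mu<\mathbb E|g|$, we have $m'>0$, and $m$ increases to a finite limit $m_*$. The function $\pi_*(g)=\tanh(m_*g/2)$ satisfies $\mathbb E[(\pi_*-\eta)g]=0$.

Let $G(t,u)=\exp(-\int_u^th)$. Then $m(t)=\frac\mu2\int_0^tG(t,u)\,du$. Define
$$\pi_t(g)=\frac{\int_0^tG(t,u)\tanh(m(u)g/2)\,du}{\int_0^tG(t,u)\,du}.$$
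Since $h$ lies between positive constants, $\pi_t\to\pi_*$ pointwise.

We first show that $J(t):=\mathbb E[(\pi_t-\eta)\,\partial_t\pi_t]$ is positive for large $t$. The function $\partial_t\pi_t$ is a positive multiple of $\tanh(m(t)g/2)-\pi_t(g)$. It is therefore a positive multiple of
$$g\int_0^{m(t)}\operatorname{sech}^2(zg/2)\,W_t(z)\,dz,$$
where $W_t$ is the probability density proportional to $\int_0^tG(t,u)\mathbb 1\{m(u)<z\}\,du$. This density is nondecreasing, so at least half its mass lies above $m(t)/2$.

The function $(\pi_*-\eta)g$ has mean zero, is positive for $0<|g|\le1$, and is negative for $|g|>1$. For every $z>0$, therefore,
$$\mathbb E\big[(\pi_*-\eta)g\operatorname{sech}^2(zg/2)\big]=\mathbb E\big[(\pi_*-\eta)g\,\big(\operatorname{sech}^2(zg/2)-\operatorname{sech}^2(z/2)\big)\big]>0.$$
Its average under $W_t$ stays bounded away from zero as $t\to\infty$. Replacing $\pi_*$ by $\pi_t$ changes that average by at most $\mathbb E|(\pi_t-\pi_*)g|$, which tends to zero. So we can fix $t_0$, independent of $d$, with $J(t_0)>0$.

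Now fix $d$ and let $n\to\infty$. Along the population path, the empirical gradient has error $O_P(n^{-1/2})$ uniformly on $[0,t_0]$. The empirical Hessian converges uniformly on bounded sets. Gronwall's inequality gives $\beta-m\theta=O_P(n^{-1/2})$, and the same for its derivative. Thus $\frac d{dt}L\to-(m')^2<0$ uniformly, and $\Pr(t_{\rm loss}>t_0)\to1$.

Let $\perp$ denote the component orthogonal to $\theta$. The population Hessian at $m\theta$ acts on that subspace as $hI$, so Taylor expansion gives
$$\beta_\perp'=-h\beta_\perp+\frac1{2n}\sum_i\big(y_i-\tanh(mg_i/2)\big)x_{i,\perp}+o_P(n^{-1/2}).$$
Solving this equation, the vector $U=\mu\sqrt n\,\beta_\perp/\langle\beta,\theta\rangle$ satisfies, at $t_0$,
$$U=\frac1{\sqrt n}\sum_i\big(y_i-\pi_t(g_i)\big)x_{i,\perp}+o_P(1),\qquad U'=-\frac1{\sqrt n}\sum_i\partial_t\pi_t(g_i)\,x_{i,\perp}+o_P(1).$$
By the central limit theorem, the coordinates of $(U,U')$ converge to $d-1$ independent copies of a centered Gaussian pair with covariance $J(t_0)>0$. By the law of large numbers, the limiting probability that $\langle U,U'\rangle>0$ tends to one with $d$. On this event the angle between $\beta$ and $\theta$ is increasing at $t_0$, so $t_{\rm acc}\le t_0$. ∎

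*Proof of Proposition 2.* Since $R'(u)=0$, Lemma 1 gives $c(u)<1$ and $\rho'(u)>0$. These are the two strict inequalities.

By (1), the risk of a spectral filter $f$ is a constant plus $\int(f-p)^2/p\,db$. For an isotropic prior, its minimizer $p(\lambda)=s\lambda/(1+s\lambda)$ is a ridge filter.

Let $k=2$. For $t\le t_1$ we have $h(\lambda_1)<h(\lambda_2)$. This follows from (4) if $h(\lambda_2)\le1$, and from $h(\lambda_1)\le1$ otherwise. As $t\to\infty$ the inequality reverses, since $h\to1/p$. At some intermediate time, $f$ is therefore proportional to $p$, and rescaling attains the ridge risk.

The same inequality and (2) give $t_{\rm acc}>t_1$. For $\Sigma=\varepsilon\Pi_1+\Pi_2$ with $\varepsilon$ small, $R'(2t_2)>0$, so $t_{\rm loss}<2t_2$. Finally, $t_1/t_2\to\infty$ as $\lambda_2\to\infty$ with $s$ and $\lambda_1$ fixed. ∎

## B Technical lemmas

**Lemma 2.** *We have $r(0)=0$, $r(\infty)=1$, $r'>0$ on $[0,\infty)$, and $r(a)<a/2$ for $a>0$.*

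*Proof.* Write
$$1-r(a)=\int_0^1\frac{1+e^{ua}}{1+e^a}\,du.$$
This gives both limits. For $u<1$, the logarithmic derivative of the integrand in $a$ is $u/(1+e^{-ua})-1/(1+e^{-a})$, which is negative. The integrand exceeds $2/(1+e^a)$ when $ua>0$, so $r(a)<\tanh(a/2)<a/2$. ∎

**Lemma 3.** *In the notation of Appendix A.3, $\|A\|+\|B\|=O(\sqrt\gamma)$, $\|\tilde w\|_4=O(n^{1/4})$, $\tilde w^\top\mathbf 1=O(\sqrt n)$, and*
$$\tilde w^\top A\mathbf 1=n\gamma\,\mu(\nu_3-\mu^2\nu_2^2)+o(n\gamma).$$
*Moreover, there is a random vector $\mathbf e$ such that:*

*(i) $A\mathbf 1-\mathbf e=O(\gamma\sqrt n)$ and $\|\mathbf e\|_4=O(n^{1/4}\sqrt\gamma)$;*

*(ii) $\mathbf 1^\top\mathbf e=o(n\gamma)$, $\|\mathbf e\|^2=n\gamma(m_2+o(1))$ and $\mathbf e^\top B\mathbf 1=n\gamma(m_3+o(1))$;*

*(iii) $\tilde w^\top A\mathbf e=o(n\gamma)$ and $\sum_i\tilde w_i\mathbf e_i^2=o(n\gamma)$.*

*Proof.* Let $P$ have rows $p_i=y_i\,\mathbb E[x_i\mid\theta^\top x_i,\ \theta^\top\Sigma x_i]$, and let $Z=\tilde X-P$. The rows $z_i$ of $Z$ are independent $\mathcal N(0,\Sigma')$ vectors, independent of $P$. Here $\Sigma-\Sigma'$ is positive semidefinite and has rank at most two. The norms $\|p_i\|$ have bounded moments, and $w=P\Sigma\theta$. We also have
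$$\mathbb Ep_i=\mu\Sigma\theta,\qquad \mathbb Ew_i=\mu\nu_2,\qquad \mathbb E[w_ip_i]=\Sigma^2\theta.\tag{11}$$
The bounds on $\|\tilde w\|_4$ and $\tilde w^\top\mathbf 1$ follow.

Define $A_0,B_0$ like $A,B$, with $Z$ in place of $\tilde X$, and set $\mathbf e=A_0\mathbf 1$. The entries of $d(A-A_0)$ and $d(B-B_0)$ have bounded second moments. The Frobenius norm therefore gives
$$\|A-A_0\|+\|B-B_0\|=O(\gamma).\tag{12}$$
For a fixed unit vector, the quadratic form of $A_0$ or $B_0$ is an average of $d$ independent centered subexponential variables, plus $O(1/d)$. Bernstein's inequality on a $\frac14$-net of size $9^n$ gives $\|A_0\|+\|B_0\|=O(\sqrt\gamma)$.

Next,
$$\mathbf e_i=\Big(\frac{\|z_i\|^2}d-1\Big)+\frac1d\,z_i^\top\sum_{j\ne i}z_j.$$
Conditioning on $z_i$ gives $\mathbb E\mathbf e_i^4=O(\gamma^2)$. Together with (12), this proves (i).

For (ii), rotation invariance of $Z$ lets us replace $\mathbf 1$ by $\sqrt n$ times the first coordinate vector. The entries $(A_0)_{11}$ and $(B_0)_{11}$ are $O(d^{-1/2})$, which is $o(\gamma)$ because $n^2/d\to\infty$. Further,
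$$(A_0B_0)_{11}=O(1/d)+\frac1{d^2}\sum_{j\ge2}(z_1^\top z_j)(z_1^\top\Sigma z_j).$$
Given $z_1$, the products are independent, with mean $z_1^\top\Sigma'\Sigma z_1=d(m_3+o(1))$ and standard deviation $O(d)$. Thus $(A_0B_0)_{11}=\gamma(m_3+o(1))$. The same computation gives $(A_0^2)_{11}=\gamma(m_2+o(1))$. Using (12) to pass from $B_0$ to $B$ proves (ii).

For any vector $h$ depending only on $Z$, independence gives $\tilde w^\top h=O(\|h\|)$. Taking $h=A_0\mathbf e$ and $h=(\mathbf e_i^2)_i$, and using (12), proves (iii). Taking $h=\mathbf e$ gives $\tilde w^\top\mathbf e=O(\sqrt{n\gamma})=o(n\gamma)$.

Finally,
$$\tilde w^\top A\mathbf 1=\tilde w^\top\mathbf e+\frac1d\,\tilde w^\top(PZ^\top+ZP^\top)\mathbf 1+\frac1d\langle P^\top\tilde w,P^\top\mathbf 1\rangle.$$
Given $P$, the middle term is centered Gaussian with standard deviation $O(n^{3/2}/d)=o(n\gamma)$. By (11) and Chebyshev's inequality, the last term equals
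$$n\gamma\,\big\langle\Sigma^2\theta-\mu^2\nu_2\Sigma\theta,\ \mu\Sigma\theta\big\rangle+o(n\gamma)=n\gamma\,\mu(\nu_3-\mu^2\nu_2^2)+o(n\gamma).\qquad∎$$
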